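# Tumbling by Adaptation: Limits of Adaptive Attitude Control with Quaternion Sliding Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive attitude controller of Lopez and Slotine combines a sign-switching quaternion sliding variable with log-det adaptation of the inertia tensor. This work shows that its attitude error converges on all forward complete solutions, for all references, if and only if the inertia is spherical. For every other inertia, all gains, and any hysteresis width in $[0,1)$, some smooth periodic reference of arbitrarily small amplitude produces an exponentially stable tumble. The reference is tailored to the body and the controller, and no limit is placed on acceleration or torque. For a nonspherical body with scalar feedback gain and no hysteresis, the set of initial states that converge under every reference is determined up to its boundary. Finally, adapting the inverse inertia with the same sliding variable is shown to give global convergence for every body and every hysteresis width in $(0,1)$.

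## I. INTRODUCTION

Tracking an attitude with unknown inertia is a basic task for spacecraft and aerial robots. Continuous feedback cannot globally stabilize an attitude [1]. Accordingly, smooth adaptive designs on $\mathrm{SO(3)}$ retain undesired limit trajectories [2], and smooth quaternion designs such as [3] can unwind. Lopez and Slotine [4] address both difficulties with a sliding variable that switches sign at $180^\circ$ of error. Their Theorem 3 joins it to Slotine–Li adaptation [5], implemented with the log-det divergence of [6], and asserts convergence without restricting the initial state. The sliding variable has since been used in cascaded flight control [7].

The proof in [4] differentiates a Lyapunov function between switches, but that function also jumps at a switch. Such jumps are a known concern in hybrid control. Mayhew, Sanfelice and Teel, who developed quaternion hysteresis [8], give conditions under which backstepping tolerates the jumps, and add controller states otherwise [9]. Basso et al. [10] use a filtered reference velocity in an adaptive hybrid design. These are sufficient conditions. They do not say whether the unmodified adaptive law fails, whether gains or hysteresis can rescue it, or from which states it is safe. Classical instabilities of adaptive control [11] do not answer these questions either, since they rely on disturbances or unmodeled dynamics.

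This work answers all three questions for an exactly modeled, undisturbed body.

1. For every nonspherical body, the law fails on an open set of initial states under a single periodic reference. No choice of gains or hysteresis width prevents this (Theorem 1).
2. For scalar feedback gain and no hysteresis, an explicit curve separates the initial states that converge under every reference from those that can be made to tumble (Theorem 2).
3. The law is correct for spherical bodies. A different adaptation law, with arbitrarily small hysteresis, is correct for all bodies (Theorem 3).

The main tool is a controllability property. The reference alone can move the sliding variable and the inertia estimate almost instantly to any point on a level set of the Lyapunov function. On almost every level it can also steer an infinitesimal perturbation of that point, which is what makes the tumble stable.

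## II. BACKGROUND & PROBLEM FORMULATION

Quaternions are written $q=(q^\circ,\vec q)$, with identity $\mathbf 1$. Let $a\odot b=\frac12(ab^\top+ba^\top)$, and let $\mathrm{Sym}$ be the space of symmetric $3\times3$ matrices. The body obeys

$$\dot q=\tfrac12q\otimes(0,\omega),\qquad J\dot\omega=-\omega\times J\omega+M_b,$$

with unknown $J\succ0$. It is *spherical* if $J$ is a multiple of $I$. A *reference* is a curve $q_d$ with continuously differentiable body rate $\omega_d$.

Let $q_e=q_d^*\otimes q$, $\omega_e=\omega-\omega_d$, and $p=hq_e$ with $h=\pm1$. The sign is governed by a hysteresis width $\delta\in[0,1)$. If $\delta>0$, then $h$ flips when $p^\circ$ reaches $-\delta$. If $\delta=0$, as in [4], then $h=1$ exactly when $q_e^\circ\ge0$, and solutions are taken in the Carathéodory sense. Between switches,

$$\dot p=\tfrac12p\otimes(0,\omega_e)+(0,\vec p\times\omega_d),\qquad \dot p^\circ=-\tfrac12\vec p^{\,\top}\omega_e. \tag{1}$$

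Put $\omega_r=\omega_d-\lambda\vec p$ and $s=\omega-\omega_r=\omega_e+\lambda\vec p$. For gains $K\succ0$ and $\lambda,\gamma>0$, the controller is

$$\begin{aligned}M_b&=\hat J\dot\omega_r+\omega\times\hat J\omega-Ks,\\ \dot{\hat J}&=-\gamma\hat J\,[\,s\odot\dot\omega_r+(s\times\omega)\odot\omega\,]\,\hat J.\end{aligned}\tag{2}$$

This is the law of [4, Theorem 3] with the convex potential $\psi=-\gamma^{-1}\log\det$. Here $\dot\omega_r$ is the exact derivative of $\omega_r$ with $h$ frozen, which is the reading required by the Lyapunov computation in [4].

The closed-loop state is $z=(p,s,\hat J)$. Initial states lie in $\mathcal Z=\{p^\circ>-\delta,\ \hat J\succ0\}$. With $\tilde J=\hat J-J$,

$$J\dot s=\tilde J\dot\omega_r+\omega\times\tilde J\omega-Ks.$$

The Lyapunov function of [4], called the *energy* below, is

$$V=s^\top Js+2\,\mathrm d_\psi(J\|\hat J),\qquad \gamma\,\mathrm d_\psi(J\|\hat J)=\operatorname{tr}(\hat J^{-1}J)-\log\det(\hat J^{-1}J)-3.$$

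Its sublevel sets in $(s,\hat J)$ are compact, and its only critical point is $(0,J)$. Between switches,

$$\dot V=-2s^\top Ks. \tag{3}$$

A switch replaces $(p,s)$ by $(-p,s-2\lambda\vec p)$. In terms of the values just before it,

$$V^+-V=-4\lambda\,\vec p^{\,\top}J\omega_e. \tag{4}$$

Arrival at the switching surface forces $\vec p^{\,\top}\omega_e\ge0$. This fixes the sign of (4) only for spherical bodies.

Finally, (1) and Young's inequality give

$$\tfrac{d}{dt}(1-p^\circ)\le-\tfrac\lambda4|\vec p|^2+\tfrac1{4\lambda}|s|^2. \tag{5}$$

Since $|\vec p|^2\ge(1-\delta)(1-p^\circ)$ and switches do not decrease $p^\circ$, it follows that $s\in L^2$ implies $p\to\mathbf 1$. The goal of this work is to decide when the jumps (4) can outweigh the dissipation (3) forever.

## III. THE REFERENCE AS A CONTROL INPUT

### A. Overview

This section treats $\dot\omega_d$ as an input to the closed loop, using the standard impulsive limit of geometric control. If $\dot\omega_d=\mu^{-1}a(t/\mu)$, then in the time $t/\mu$ the closed loop is an $O(\mu)$ perturbation of

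$$p'=0,\qquad Js'=\tilde Ja,\qquad \hat J'=-\gamma\hat J(s\odot a)\hat J,\qquad \omega_d'=a. \tag{6}$$

A *kick* is the flow map of (6) for a piecewise constant input on a finite interval. Kicks conserve $V$, and the inverse of a kick is a kick. A kick is *balanced* if $\int a=0$.

The orbit theorem [12] states that the set reached from a point by following a family of smooth vector fields, in both time directions, is an immersed submanifold to which the fields are tangent. Call a vector field *available* if it is tangent to every orbit of (6). Available fields are closed under brackets and under linear combinations with smooth coefficients. Any two points on an integral curve of an available field are joined by a kick.

### B. Controllability on Energy Levels

Let $\Sigma_v=\{(s,\hat J):V=v\}$.

**Proposition 1.** *For $v>0$, any two points of $\Sigma_v$ are joined by a kick with any prescribed change in $\omega_d$.*

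*Proof.* Set $x=\sqrt\gamma J^{1/2}s$, $u=\sqrt\gamma J^{1/2}a$, $Y=J^{1/2}\hat J^{-1}J^{1/2}$ and $G=Y^{-1}$. Then

$$(x,Y)'=X_u:=\big((G-I)u,\ x\odot u\big),\qquad \gamma V=|x|^2+2(\operatorname{tr}Y-\log\det Y-3).$$

Brackets have no $\omega_d$ component. With $A=\frac12(\tilde uu^\top-u\tilde u^\top)$, differentiation gives

$$Z_A:=DX_{\tilde u}\,X_u-DX_u\,X_{\tilde u}=(GAGx,\ AG-GA). \tag{7}$$

Every skew matrix $A$ arises in this way. Taking $A=YNY$ shows that $W_N=(Nx,[Y,N])$ is available for each constant skew $N$. Moreover,

$$[W_N,W_{\tilde N}]=\big(-[N,\tilde N]x,\ [Y,[N,\tilde N]]\big). \tag{8}$$

Adding and subtracting $W_{[N,\tilde N]}$ shows that all fields $(Nx,0)$ and $(0,[Y,N])$ are available. Thus balanced kicks can rotate $x$ and conjugate $Y$ by a rotation independently.

If $Y=\operatorname{diag}(y_1,y_2,y_3)$, $x=x_ie_i$ and $u=e_i$, the only variables that move are

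$$x_i'=1/y_i-1,\qquad y_i'=x_i. \tag{9}$$

The orbits of (9) are the level sets of $x_i^2+2(y_i-\log y_i)$. They are closed and meet $y_i=1$. Diagonalize $Y$ and use (9) for $i=1,2,3$, rotating $x$ before each use. This takes every point of $\Sigma_v$ to $(\sqrt{\gamma v}\,e_1,I)$.

From that point, rotate $x$ toward any unit vector $e$, apply $u=e$ for one period $T_0$ of (9), and rotate back. The resulting loop has $\int u=T_0e$. Sums of such vectors fill $\mathbb R^3$, so the change in $\omega_d$ can be prescribed. ∎

Proposition 2 extends this to perturbations, for which $dV$ turns out to be the only invariant.

**Proposition 2.** *There is a set $\mathcal V\subset(0,\infty)$, whose complement is closed and discrete, with the following property. Let $v\in\mathcal V$ and $w_0,w_1\in\Sigma_v$. Let $\xi_0,\xi_1\in\mathbb R^3\times\mathrm{Sym}$ be nonzero, with $dV_{w_0}(\xi_0)=dV_{w_1}(\xi_1)$. Then some balanced kick maps $w_0$ to $w_1$, and its derivative maps $\xi_0$ to $\xi_1$.*

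*Proof.* By Proposition 1, assume that $w_0=w_1$ is the point $(x,Y)=(0,yI)$ of energy $v$ with $y>1$. Write variations of $(x,Y)$ as $(\sigma,\Theta)$. At this point $dV$ is a nonzero multiple of $\operatorname{tr}\Theta$. Let $\mathcal G$ be the group of derivatives of balanced kicks that fix the point.

*Rotations.* The field $Z_A$ vanishes at the point and has linearization $y^{-2}(A\sigma,[\Theta,A])$. Apply the orbit theorem to (6) augmented with its matrix variational equation. This augmentation commutes with brackets. The computation (8) then shows that $\mathcal G$ contains independent rotations of $\sigma$ and $\Theta$.

*One oscillation.* Apply $u=e_1$ for one period $T(y)$ of (9). This kick fixes the point but is not balanced. Let $\Lambda$ be its derivative. The variational equations are

$$\sigma_1'=-\frac{\Theta_{11}}{y_1^2},\quad\Theta_{11}'=\sigma_1,\qquad \sigma_j'=-\frac{\Theta_{1j}}{yy_1},\quad\Theta_{1j}'=\frac{\sigma_j}2\quad(j=2,3),$$

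with the other entries of $\Theta$ constant. The map $\Lambda$ fixes the flow direction. Differentiating the periodicity condition in $y$ shows that it acts on the first pair by

$$(\sigma_1,\Theta_{11})\mapsto(\sigma_1+\alpha\Theta_{11},\Theta_{11}),\qquad\alpha=(1-1/y)\,dT/dy.$$

It acts on the other two pairs by one common matrix. Let $\beta$ be the coefficient of $\sigma_j$ in the final value of $\Theta_{1j}$.

Both $T$ and $\beta$ are analytic for $y>1$. Since $y_1''>-1$, one has $T\ge\sqrt{2(y-1)}$, so $T$ is not constant. As $y\to1$, one has $T\to2\pi$ and $\beta\to\sin(\sqrt2\pi)/\sqrt2\ne0$. Hence $\alpha\beta\ne0$ outside a closed discrete set. This condition defines $\mathcal V$.

*Shears.* Let $R\in\mathcal G$ multiply $\sigma$ by $\operatorname{diag}(-1,-1,1)$ and conjugate $\Theta$ by $\operatorname{diag}(-1,1,-1)$. On the three pairs above, $R$ equals $\operatorname{diag}(-1,1)$, $-I$ and $I$, respectively. Therefore $R^{-1}\Lambda^{-1}R\Lambda$, which comes from a balanced kick, is

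$$(\sigma,\Theta)\mapsto(\sigma+2\alpha\Theta_{11}e_1,\Theta).$$

Conjugating by rotations and composing gives $(\sigma,\Theta)\mapsto(\sigma+(e^\top\Theta e)f,\Theta)$ for every unit $e$ and every $f\in\mathbb R^3$. So whenever $\Theta\ne0$, the group $\mathcal G$ can assign $\sigma$ freely. Assigning $\sigma$ and then applying $\Lambda$ assigns $\Theta_{12}$ and $\Theta_{13}$ freely, and leaves the other entries of $\Theta$ unchanged.

*Normal form.* Take any nonzero $(\sigma,\Theta)$. If $\Theta=0$, rotate $\sigma$ toward $e_2$ and apply $\Lambda$, which makes $\Theta\ne0$. Rotate $\Theta$ so that its diagonal is constant, as is possible for every symmetric matrix. Set $\Theta_{12}=\Theta_{13}=1$, permute the axes cyclically, and do so again. Finally set $\sigma=0$. The result depends only on $\operatorname{tr}\Theta$.

Thus a word in $\mathcal G$ and $\Lambda^{\pm1}$ maps $\xi_0$ to $\xi_1$ through the normal form. The normal form is fixed by some word $g_1\Lambda g_2$ with $g_1,g_2\in\mathcal G$. Inserting a power of that word makes the total exponent of $\Lambda$ zero, and the kick is then balanced. ∎

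### C. Maneuvers

A *rest state* has $p=\mathbf 1$ and $s=0$. It is an equilibrium when $\omega_d=0$. Let $z(v)$ be the rest state of energy $v>0$ with $\hat J=J/y$, $y>1$.

**Lemma 1.** *Near each rest state, the time-$t$ map of the closed loop with $\omega_d=0$ converges in $C^1$, as $t\to\infty$, to a map $\Pi$ into the rest states. At a rest state, $D\Pi$ annihilates variations of $(p,s)$. Also, $V\circ\Pi<V$ wherever $s\ne0$.*

*Proof.* With $\zeta=(\vec p,s)$, the dynamics are $\dot\zeta=F(\hat J)\zeta+O(|\zeta|^2)$ and $\dot{\hat J}=O(|\zeta|^2)$. The linear part is equivalent to

$$2J\ddot{\vec p}+(\lambda\hat J+2K)\dot{\vec p}+\lambda K\vec p=0.$$

All three coefficients are positive definite, so $F$ is Hurwitz. Hence, uniformly nearby, $\zeta$ decays exponentially and $\hat J$ converges. The variational equation has matrix $\operatorname{diag}(F(\hat J),0)+O(e^{-ct})$. Its solutions are bounded by Gronwall's inequality. Their $\zeta$ components therefore decay and their $\hat J$ components converge, both uniformly. At a rest state the error term vanishes, which gives $D\Pi$. The last claim follows from (3). ∎

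An application of $\Pi$ is called a *rest*. A *coast* runs the closed loop for a fixed time with constant $\omega_d$. It may contain finitely many switches, each transversal ($\dot p^\circ<0$ on arrival) and none at an endpoint. A *maneuver* is a finite composition of kicks, coasts and rests. It defines a $C^1$ map near its starting state. Unless stated otherwise, it begins and ends with $\omega_d=0$.

**Lemma 2.** *Near its starting state, a maneuver is approximated arbitrarily well in $C^1$, with the same number of switches, by closed-loop flow maps under smooth rates $\omega_d$ that are constant near both endpoints. If all its coasts have $\omega_d=0$, then $\int|\omega_d|$ can also be made arbitrarily small.*

*Proof.* Replace each rest by a long coast. Approximate each kick input in $L^1$ by a smooth compactly supported input $a$ with the same integral, and set $\dot\omega_d=\mu^{-1}a(t/\mu)$. Continuous dependence for the system and its variational equation gives the $C^1$ approximation. During kicks $\omega_d$ is bounded independently of $\mu$, and their total duration is $O(\mu)$. ∎

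The next lemma removes all first-order dependence on the initial state at almost no cost in energy.

**Lemma 3.** *Let $v\in\mathcal V$. Some composition of kicks and rests takes $z(v)$ to a rest state of energy greater than $v-1$ and has zero derivative at $z(v)$.*

*Proof.* Begin with a rest. From then on, the image $\mathcal W$ of the derivative has no $p$ component. Suppose $\mathcal W$ contains $\xi\ne0$ with $dV(\xi)=0$. Proposition 2 turns $\xi$ into a pure variation of $s$ at the current rest state, and a rest then annihilates it. This lowers the rank without changing the energy. Repeat until either $\mathcal W=0$, or $\mathcal W$ is spanned by one vector $\xi$ with $dV(\xi)\ne0$.

In the second case, consider $V\circ\Pi$ on $\{\mathbf 1\}\times\Sigma_v$. By Lemma 1 it is not constant on any neighborhood of $z(v)$. Choose $w_1$ arbitrarily close to $z(v)$ where its differential along $\Sigma_v$ is nonzero. At $w_1$ there is then a vector $\xi_1$ with

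$$dV(\xi_1)=dV(\xi),\qquad d(V\circ\Pi)(\xi_1)=0.$$

Kick to $(w_1,\xi_1)$ and rest. If $w_1$ is close enough, the new energy lies in $\mathcal V$ and exceeds $v-1$. The remaining vector now satisfies $dV=0$, so the first step removes it. ∎

Because of Proposition 1, only the pair $(p,V)$ needs to be steered. For pairs with $p^\circ\ge-\delta$ and $V>0$, write $(p_0,V_0)\rightsquigarrow(p_1,V_1)$ if the following holds. For every neighborhood $U_1$ of $(p_1,V_1)$ there is a neighborhood $U_0$ of $(p_0,V_0)$ such that each state in $\mathcal Z$ with pair in $U_0$ is taken by some maneuver to a state in $\mathcal Z$ with pair in $U_1$. This relation is transitive and is preserved under limits of the target.

**Lemma 4.** *The following moves are possible.*

*(a) Let $\bar s$ be continuous on $[0,\tau]$, and let*
$$\dot p=\tfrac12p\otimes(0,\bar s-\lambda\vec p),\qquad\dot V=-2\bar s^\top K\bar s,\qquad\bar s^\top J\bar s<V.$$
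*Suppose $p^\circ>-\delta$, except possibly at time $0$, in which case $\dot p^\circ(0)>0$. Then $(p,V)(0)\rightsquigarrow(p,V)(\tau)$.*

*(b) Let $p=(-\delta,\rho n)$ with $|n|=1$ and $\rho=\sqrt{1-\delta^2}$. If $\bar s^\top J\bar s<V$ and $n^\top\bar s>\lambda\rho$, then*
$$(p,V)\rightsquigarrow\big(-p,\ V-4\lambda\rho\,n^\top J(\bar s-\lambda\rho n)\big).$$

*(c) If $p_0^\circ=p_1^\circ$, then $(p_0,V)\rightsquigarrow(p_1,V)$.*

*Move (b) uses one switch and the others use none. Only (c) coasts with $\omega_d\ne0$.*

*Proof.* (a) At each time $i\Delta$, kick to a state with $s=\bar s(i\Delta)$, then coast for time $\Delta$. The kick exists while $\bar s^\top J\bar s<V$, because $\mathrm d_\psi$ takes every nonnegative value. With $\omega_d=0$, the rate $\dot s$ is bounded on sublevel sets of $V$. Hence $s-\bar s\to0$ uniformly as $\Delta\to0$. By (1), (3) and Gronwall's inequality, $(p,V)$ stays close to the prescribed curve. In particular the strict inequalities persist and no switch occurs.

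(b) From a nearby state, kick to $s=\bar s$. Then $\dot p^\circ$ is close to $-\frac\rho2(n^\top\bar s-\lambda\rho)<0$. A short coast crosses the surface transversally, and (4) applies.

(c) Kick to $\omega_d=\Omega e$, coast for time $\theta/\Omega$, and kick back to $\omega_d=0$. The energy bounds $s$ and $\omega_e$ independently of $\Omega$. By (1) and (3), as $\Omega\to\infty$ the changes in $p^\circ$ and $V$ tend to zero, while $\vec p$ rotates through $-\theta$ about $e$. ∎

**Lemma 5.** *If $(p_0,V_0)\rightsquigarrow(\mathbf 1,V_1)$ and $0<v<V_1$, then every state in $\mathcal Z$ with pair $(p_0,V_0)$ is taken exactly to $z(v)$ by a maneuver. Only kicks and rests need to be appended.*

*Proof.* Move close to $(\mathbf 1,V_1)$, kick close to $z(V_1)$, and rest. This gives a rest state of energy $v_1>v$.

From a rest state of energy $v'\in[v,v_1]$, kick to the state near $z(v')$ with the same energy, $s=\tau e_1$, and $\hat J$ proportional to $J$. Then rest. The energy lost is continuous in $(v',\tau)$, zero at $\tau=0$, and positive for small $\tau>0$. By compactness, every loss in some fixed interval $[0,c]$ with $c>0$ is attainable. Finitely many such steps reach energy $v$, and a kick reaches $z(v)$. ∎

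## IV. LIMITS OF ADAPTIVE SLIDING CONTROL

### A. Overview

This section builds the tumble, finds the states from which it can be reached, and then changes the adaptation law to remove it. The negative results use one assumption on the body.

**Assumption 1.** The smallest and largest eigenvalues of $J$ satisfy $m<\bar m$.

### B. Stable Tumbling

Theorem 1 shows that the guarantee for (2) cannot be made global, or even almost global.

**Theorem 1.** *Let Assumption 1 hold, and fix any $K\succ0$, $\lambda,\gamma>0$, $\delta\in[0,1)$ and $\varepsilon>0$. There is a smooth periodic reference with $\sup_t|q_d(t)-\mathbf 1|<\varepsilon$ for which the period map under (2) is a contraction of a closed ball $\mathcal B\subset\mathcal Z$ into itself. Every solution starting in $\mathcal B$ switches exactly once per period, and so passes through $180^\circ$ of error at arbitrarily large times.*

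*Proof.* The first step is to gain energy in one turn. Choose a unit vector $n$ that is not an eigenvector of $J$, and a unit vector $b\perp n$ with $n^\top Jb<0$. Start from $(\mathbf 1,V)$ with $V$ large.

Use Lemma 4(a) with $\bar s=2\lambda n$. Then $p=(\cos\phi,n\sin\phi)$ and $\dot\phi\ge\lambda/2$. The pair reaches the switching surface with an energy loss $L$ that does not depend on $V$. Next use Lemma 4(b) with

$$\bar s=2\lambda n+\sqrt{V/(2\bar m)}\;b.$$

This is allowed for large $V$, since $\bar s^\top J\bar s\le V/2+4\bar m\lambda^2<V-L$. Finally use Lemma 4(a) with $\bar s=0$, under which $p\to\mathbf 1$ without loss. Altogether $(\mathbf 1,V)\rightsquigarrow(\mathbf 1,V')$ with one switch, where

$$V'=V+4\lambda\rho\,|n^\top Jb|\sqrt{V/(2\bar m)}-O(1). \tag{10}$$

Fix $V_*>0$ so that this holds with $V'\ge V+2$ for all $V\ge V_*$.

Now choose $v\in\mathcal V$ with $v>V_*+1$. Starting at $z(v)$, apply Lemma 3. Use (10) and Lemma 5 to return exactly to $z(v)$, and finish with a coast of unit duration. The resulting maneuver $P$ has one switch, coasts only with $\omega_d=0$, and satisfies

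$$P(z(v))=z(v),\qquad DP(z(v))=0.$$

In local coordinates, take a small closed ball $\mathcal B$ about $z(v)$ on which $\|DP\|\le1/4$. Every map sufficiently $C^1$-close to $P$ is a contraction of $\mathcal B$ into itself.

Realize $P$ by Lemma 2, with $q_d(0)=\mathbf 1$ and $\int|\omega_d|$ small. During the final coast, replace $\omega_d=0$ by a fixed smooth bump of integral one, multiplied by the rotation vector that returns $q_d$ to $\mathbf 1$. This correction tends to zero with $\int|\omega_d|$, so the contraction persists. Since $\omega_d$ vanishes near both endpoints, the reference extends smoothly and periodically. ∎

*Remark 1.* The fixed point of the contraction is an exponentially stable motion on which $q$ changes sign over each period. The body makes a full turn per period while the command stays within $\varepsilon$ of a constant. Since the switch is transversal, the motion persists under small changes of $J$ and the gains.

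*Remark 2.* Theorem 1 also holds for the transported error $\omega_e=\omega-R_e^\top\omega_d$ of [7], where $R_e$ is the rotation matrix of $q_e$. The two closed loops agree when $\omega_d\equiv0$. During a kick, $a$ is replaced by $R_e^\top a$ in the equations for $s$ and $\hat J$, with $R_e$ constant. The proof applies Proposition 2 only to variations with no $p$ component, and does not use Lemma 4(c).

### C. The Exact Region of Guaranteed Convergence

Now take $\delta=0$ and $K=kI$, as in the simulations of [4]. Let $\phi=\arccos p^\circ$ be half the error angle. Consider the planar system

$$\dot\phi=\tfrac12(r_*-\lambda\sin\phi),\qquad\dot V=-2kr_*^2,\qquad r_*=\min\{2\lambda\sin\phi,\sqrt{V/m}\}. \tag{11}$$

Follow it backward from $(\phi,V)=(\pi/2,m\lambda^2)$. At negative times $V>m\lambda^2$, so $r_*>\lambda\sin\phi$ and $\phi$ falls monotonically to zero. The orbit is therefore a graph $V=B(\phi)$, with

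$$B(\pi/2)=m\lambda^2,\qquad B'=-\frac{4kr_*^2}{r_*-\lambda\sin\phi}\quad(0<\phi<\pi/2). \tag{12}$$

One always has $B'\le-16k\lambda\sin\phi$, with equality if $\phi\le\pi/6$ or $B\ge4m\lambda^2$. Hence $B$ extends to a $C^1$ function of $\cos\phi\in(0,1]$, and

$$m\lambda^2+16k\lambda\cos\phi\ \le\ B(\phi)\ \le\ 4m\lambda^2+16k\lambda\cos\phi. \tag{13}$$

Theorem 2 shows that this curve is the exact limit of any guarantee that covers all references.

**Theorem 2.** *Let Assumption 1 hold, with $\delta=0$, $K=kI$, and an initial state in $\mathcal Z$.*

*(i) If $V(0)<B(\phi(0))$, then for every reference the solution under (2) is forward complete, never switches, and satisfies $\vec q_e\to0$.*

*(ii) If $V(0)>B(\phi(0))$, then for any $q_d(0)$ and $\omega_d(0)$ there is a smooth, eventually periodic reference that drives a neighborhood of the initial state into the tumble of Theorem 1.*

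*Proof.* (i) Suppose $V\le B(\phi)$ and $0<\phi<\pi/2$. Then $r=|s|\le\sqrt{B/m}$, and (1) gives $\dot\phi\le\frac12(r-\lambda\sin\phi)$. The function $(r-\lambda\sin\phi)/r^2$ increases up to $r=2\lambda\sin\phi$ and decreases afterward. Its maximum on $(0,\sqrt{B/m}]$ is thus attained at $r_*(\phi,B)$. By (3) and (12),

$$\tfrac d{dt}\big(V-B(\phi)\big)\le-2kr^2+\tfrac12|B'|(r-\lambda\sin\phi)\le0.$$

At $\phi=0$ the derivative is also nonpositive, because $\dot p^\circ=0$ there. So $V-B(\phi)$ does not exceed its negative initial value while $\phi<\pi/2$.

If $\phi$ reached $\pi/2$, it would arrive with $V<m\lambda^2$. Then $|s|<\lambda$ and $\dot\phi<0$ on arrival, a contradiction. Hence there is no switch, (3) gives completeness and $s\in L^2$, and (5) gives convergence.

(ii) A first kick sets $\omega_d=0$. Let $e_1,e_3$ be unit eigenvectors of $J$ for $m,\bar m$. If $\phi=0$, a short use of Lemma 4(a) makes $\phi>0$ while keeping $V>B(\phi)$. Use Lemma 4(c) to align $\vec p$ with $e_1$, and then Lemma 4(a) with $\bar s=r_*(\phi,B(\phi))e_1$. Along this curve $V-B(\phi)$ is constant and $\bar s^\top J\bar s\le B<V$. The pair thus reaches $p^\circ=0$ with $V>m\lambda^2$.

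On that surface, Lemma 4(c) permits any axis. Apply Lemma 4(b) with

$$\bar s=re_1,\qquad n=ce_1+\sqrt{1-c^2}\,e_3,\qquad\lambda<r<\sqrt{V/m},\qquad\lambda/r<c<1.$$

The energy changes by $-4\lambda mrc+4\lambda^2\big(mc^2+\bar m(1-c^2)\big)$. As $r\to\sqrt{V/m}$ and $c\to\lambda/r$, this tends to

$$4\lambda^2(\bar m-m)\left(1-\frac{m\lambda^2}V\right)>0. \tag{14}$$

The gain (14) increases with $V$, so finitely many repetitions exceed the energy $v$ used in Theorem 1. Lemma 4(a) with $\bar s=0$, followed by Lemma 5, leads exactly to $z(v)$. By Lemma 2, a smooth reference maps a neighborhood of the initial state into $\mathcal B$. Continue with the periodic rate $\omega_d$ of Theorem 1. ∎

*Remark 3.* The curve $B$ does not depend on $\gamma$ or on the size of $\bar m-m$. An arbitrarily small asymmetry therefore confines the guaranteed region to a bounded set.

### D. Gradient Adaptation

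The threshold is not special to the log-det potential. Consider the classical law

$$\dot{\hat J}=-\Gamma\,[\,s\odot\dot\omega_r+(s\times\omega)\odot\omega\,],\qquad V=s^\top Js+\langle\tilde J,\Gamma^{-1}\tilde J\rangle, \tag{15}$$

where $\Gamma$ is a positive definite operator on $\mathrm{Sym}$ and $\hat J$ ranges over $\mathrm{Sym}$. Call an initial state *vulnerable* if some smooth reference with bounded $\omega_d$ and $\dot\omega_d$ causes switches at arbitrarily large times.

**Proposition 3.** *Let Assumption 1 hold. For every $\Gamma$ outside a proper algebraic set, the law (15) has vulnerable states for all $K$, $\lambda$ and $\delta$. If also $\delta=0$ and $K=kI$, then Theorem 2(i) holds, and every initial state with $V>B(\phi)$ is vulnerable.*

*Proof.* Kicks are now linear in $(s,\tilde J)$ and preserve the quadratic form $V$. They generate a subalgebra $\mathfrak g$ of its orthogonal algebra $\mathfrak{so}(9)$.

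First take $\Gamma S=JSJ$. With $x=J^{1/2}s$, $u=J^{1/2}a$ and $E=J^{-1/2}\tilde JJ^{-1/2}$, the fields are $(Eu,-x\odot u)$ and their brackets are $(Ax,[E,A])$. By (8), $\mathfrak g$ contains the independent rotations of $x$ and $E$. Under these rotations the off-diagonal block $\operatorname{Hom}(\mathrm{Sym},\mathbb R^3)$ splits into irreducible parts of dimensions $3$ and $15$. The map $E\mapsto Eu$ has a nonzero component in each. So $\mathfrak g$ contains the whole block, which generates $\mathfrak{so}(9)$.

Iterated brackets depend polynomially on $\Gamma$, so $\mathfrak g=\mathfrak{so}(9)$ outside a proper algebraic set. Since $[\mathfrak g,\mathfrak g]=\mathfrak g$ and brackets do not move $\omega_d$, Proposition 1 holds.

Identities (3) and (4) are unchanged. Lemmas 1, 2, 4, 5 and estimate (10) follow as before, using rest states with $\hat J\succ0$ and taking $z(v)$ with $\hat J=cJ$, $c>1$. For large $v$, a rest followed by (10) and Lemma 5 takes each point of a small closed ball about $z(v)$ to $z(v)$, with one switch. By Lemma 2 and compactness, finitely many smooth reference segments suffice to return all points of the ball to the ball. Concatenating them shows that each such point is vulnerable. The proof of Theorem 2 gives the remaining claims. ∎

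### E. Adapting the Inverse Inertia

Unlike $s^\top Js$, the Euclidean norm of $s$ never increases at a switch:

$$|s^+|^2-|s|^2=-4\lambda\vec p^{\,\top}\omega_e=8\lambda\dot p^\circ\le0. \tag{16}$$

This suggests building the adaptation around $|s|^2$, the Lyapunov function used for known inertia in [7]. Let $\chi(\omega)\in\mathbb R^6$ list the quadratic monomials in $\omega$. Then $J^{-1}(\omega\times J\omega)=C\chi(\omega)$ for a constant $3\times6$ matrix $C$. Consider

$$M_b=\hat J\big(\dot\omega_r+\hat C\chi-Ks\big),\qquad\dot{\hat J}=-\gamma\,s\odot M_b,\qquad\dot{\hat C}=-\gamma s\chi^\top, \tag{17}$$

with $\hat J(0)\succ0$. This is the familiar indirect parametrization by the input gain $J^{-1}$, combined with the divergence of [6]. Its purpose here is compatibility with (16).

**Theorem 3.** *Use (17) with any $J\succ0$, or (2) with spherical $J$. Let the gains, the reference and the initial state be arbitrary. If $0<\delta<1$, the solution is forward complete, switches finitely often, and satisfies $\vec q_e\to0$. If $\delta=0$, every forward complete solution satisfies $\vec q_e\to0$. In both cases $\omega_e\to0$ when $\omega_d$ and $\dot\omega_d$ are bounded.*

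*Proof.* Under (17),

$$\dot s=(J^{-1}-\hat J^{-1})M_b+(\hat C-C)\chi-Ks.$$

Let $W=|s|^2+2\,\mathrm d_\psi(\hat J\|J)+\gamma^{-1}\|\hat C-C\|_F^2$, with the arguments of the divergence reversed. Since $\gamma\frac d{dt}\mathrm d_\psi(\hat J\|J)=\langle J^{-1}-\hat J^{-1},\dot{\hat J}\rangle$, one obtains $\dot W=-2s^\top Ks$ with $h$ frozen. Under (2) with $J=mI$, take $W=V/m$. In both cases $W$ has compact sublevel sets, and $\dot W\le-c|s|^2$ with $h$ frozen, for some $c>0$.

If $\delta>0$, then $W$ is nonincreasing by (16). Hence $\dot p^\circ$ is bounded and switches are separated by a positive minimum time. The solution is complete and $s\in L^2$.

If $\delta=0$, switches may accumulate. Put $\eta=q_e^\circ$, whose derivative is locally absolutely continuous. Then $W=W_0-4\lambda h\dot\eta$, where $W_0$ is locally absolutely continuous and does not involve $h$. Almost everywhere on $\{\eta=0\}$ one has $\dot\eta=\ddot\eta=0$, so $h\dot\eta=\frac d{dt}|\eta|$ almost everywhere. Kato's inequality [13] states that $\frac{d^2}{dt^2}|\eta|\ge\operatorname{sgn}(\eta)\ddot\eta$ in distributions. Therefore, in distributions,

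$$\dot W\le\dot W_0-4\lambda h\ddot\eta\le-c|s|^2,$$

because the middle expression is the derivative with $h$ frozen. Again $W$ is bounded and $s\in L^2$.

In both cases (5) gives $p\to\mathbf 1$, so switching eventually stops. If $\omega_d$ and $\dot\omega_d$ are bounded, then so is $\dot s$ from that time on. Barbalat's lemma gives $s\to0$, and hence $\omega_e\to0$. ∎

*Remark 4.* The failure of (2) comes from the combination of switching and adaptation. With $h$ held fixed, (3) and (5) give $\vec p\in L^2$. Since $|\vec p|^2$ has bounded derivative, $\vec q_e\to0$. With $\hat J$ held at $J$ and $K=kI$, the proof of Theorem 3 applies with $W=|s|^2$.

## V. RESULTS

The bounds can be evaluated by hand for the gains $k=5$ and $\lambda=2$ used in [4]. Take $J=\operatorname{diag}(7,10,13)$, which lies within the inertia uncertainty considered there. Then (13) reads

$$28+160\cos\phi\le B(\phi)\le112+160\cos\phi.$$

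Suppose the initial estimate is exact and the initial attitude error is zero. A rate error of at most $3.8$ rad/s gives $V<188$, so tracking succeeds under every reference. A rate error of $4.6$ rad/s about the third axis gives $V>272$, so some reference makes the body tumble forever. Both statements hold for every $\gamma$.

No rate error is needed near the switching surface. With an exact estimate, $\omega_e=0$, and an attitude error about the third axis, $V=52\sin^2\phi$. Since $B(\pi/2)=28$, Theorem 2(ii) applies once the error is close enough to $180^\circ$.

## VI. DISCUSSION

This work determined how far the adaptive guarantee of [4] extends. With log-det adaptation, it holds for all references and all forward complete solutions exactly when the body is spherical. For any other body, with scalar gain and no hysteresis, no analysis can enlarge the region $V<B(\phi)$ beyond its boundary while still covering every reference. Hysteresis does not restore global convergence, because energy can be stored in the estimate between switches and moved into $s$ just before each one. The law (17) avoids this without prior bounds on the inertia, at the cost of eighteen additional estimates.

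The references constructed here depend on the body and the controller, and they use large accelerations and torques. The results do not say what happens under a prescribed acceleration bound, torque saturation, or parameter projection. Also left open are the boundary case $V=B(\phi)$ and the existence of complete solutions under (17) without hysteresis. For motion planning, the most useful next quantity is the least reference acceleration that can sustain a tumble.

## REFERENCES

[1] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, 2000.

[2] D. E. Koditschek, "Application of a new Lyapunov function to global adaptive attitude tracking," *IEEE Conference on Decision and Control*, 1988.

[3] J. Ahmed, V. T. Coppola, and D. S. Bernstein, "Adaptive asymptotic tracking of spacecraft attitude motion with inertia matrix identification," *Journal of Guidance, Control, and Dynamics*, 1998.

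[4] B. T. Lopez and J.-J. E. Slotine, "Sliding on manifolds: Geometric attitude control with quaternions," arXiv:2011.03648.

[5] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *International Journal of Robotics Research*, 1987.

[6] T. Lee, J. Kwon, and F. C. Park, "A natural adaptive control law for robot manipulators," *IEEE/RSJ IROS*, 2018.

[7] B. T. Lopez, "New insights into cascaded geometric flight control: From performance guarantees to practical pitfalls," arXiv:2512.24377.

[8] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Transactions on Automatic Control*, 2011.

[9] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Further results on synergistic Lyapunov functions and hybrid feedback design through backstepping," arXiv:2009.03815.

[10] E. A. Basso, H. M. Schmidt-Didlaukies, K. Y. Pettersen, and A. J. Sørensen, "Global asymptotic tracking for marine vehicles using adaptive hybrid feedback," *IEEE Transactions on Automatic Control*, 2023.

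[11] C. E. Rohrs, L. Valavani, M. Athans, and G. Stein, "Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics," *IEEE Transactions on Automatic Control*, 1985.

[12] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Transactions of the American Mathematical Society*, 1973.

[13] T. Kato, "Schrödinger operators with singular potentials," *Israel Journal of Mathematics*, 1972.
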